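# Rigidity of scale-invariant metrics in interior proximal bundle algorithms for nonsmooth convex symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The interior proximal algorithm with variable metric for symmetric cone programming, and its bundle version, measure steps with the inverse of the quadratic representation. We ask which other continuous scale-invariant metrics could be used. The programs considered are nonsmooth and convex, and may contain any number of additional linear inequalities, which keep the usual Dikin metric. We prove that if the metric is not a Hessian, then on one such program both algorithms converge to a nonoptimal point from an open set of starting points, for every large constant regularization parameter. For self-concordant metrics that dominate a positive multiple of the original one, the Hessian property is also sufficient for convergence to the optimal value. In particular, the inverse quadratic representation is the only continuous scale-invariant spectral extension of Dikin's metric that solves all these programs. On the orthant of dimension $r$, we also show that limits of convergent proximal sequences with constant parameter remain optimal under relative errors in the metric up to a sharp threshold asymptotic to $r^{-1/2}$.

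**KEYWORDS** Euclidean Jordan algebra; symmetric cone programming; variable metric; Hessian metric; proximal method; bundle methods

## 1. Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb V$. We are concerned with the problem

$$\text{(SCP)}\qquad f_*=\min f(x)\quad\text{s.t.}\quad w(x)=\mathbb Ax+b\in\mathcal K,$$

where $f:\mathbb R^n\to\mathbb R$ is convex and possibly nonsmooth, $\mathbb A:\mathbb R^n\to\mathbb V$ is linear and $b\in\mathbb V$. Extending a method for second-order cones [1], Alvarez and López [2] proposed the interior proximal algorithm with variable metric (IPAVM), whose exact form is

$$x^{k+1}=\operatorname*{argmin}_{x}\Big\{f(x)+\frac{\gamma_k}{2}\big\langle H(w(x^k))\mathbb A(x-x^k),\mathbb A(x-x^k)\big\rangle\Big\},$$

together with a bundle version (IPBAVM). They take $H(w)=\mathcal Q_w^{-1}$, the inverse of the quadratic representation. They show that large parameters $\gamma_k$ keep the iterates strictly feasible, and that cluster points satisfy the Karush–Kuhn–Tucker conditions except possibly dual feasibility. The latter is treated only for linear objectives and for the orthant.

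On the orthant, $\mathcal Q_w^{-1}$ is Dikin's metric $\operatorname{Diag}(w)^{-2}$ [3]. Many other operators extend Dikin's metric to symmetric cones, are invariant under dilations and Jordan automorphisms, and keep the iterates strictly feasible. It is therefore natural to ask whether the choice made in [2] is a matter of convenience or is forced by convergence.

The closest earlier result is due to Alvarez, Bolte and Brahic [4, Theorem 3.1]. They proved that the vector fields $x\mapsto x-y$ are all gradients for a $C^1$ metric exactly when the metric is a Hessian, and they used the resulting Lyapunov functions to prove convergence in value of convex gradient flows. This identifies the metrics to which one method of proof applies, but does not say that other metrics fail.

The counterexamples that we know concern other phenomena. Muramatsu [5] showed that affine scaling in the metric $\mathcal Q_w^{-1}$ can fail for semidefinite programming, and Qian, Liao and Sun [6] restored convergence for smooth convex objectives by changing the step size rule. Muramatsu and Vanderbei [7] proved the failure of three particular primal-dual directions. Bolte and Pauwels [8] constructed a Hessian gradient trajectory with several cluster points.

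In this work we show that, for scale-invariant metrics, the Hessian property is necessary for convergence itself. Given any continuous scale-invariant metric on $\mathcal K$ that is not a Hessian, we append linear inequalities carrying Dikin's metric and construct a convex program on which both algorithms are attracted to a nonoptimal point (Theorem 4.1). Shortening the steps does not help, and the metric may be uniformly as close to $\mathcal Q_w^{-1}$ as one wishes.

The converse holds under two standard regularity assumptions, and is proved by discretizing the Lyapunov argument of [4]. Together, the two results characterize the convergent metrics in this regular class (Theorem 4.5) and single out $\mathcal Q_w^{-1}$ among the scale-invariant spectral metrics (Corollary 4.6).

Section 2 collects the facts on Jordan algebras and metrics that we need. Section 3 states the algorithm for a general metric and treats the Hessian case. Section 4 contains the main construction and its consequences. Section 5 shows that the number of inequalities in that construction must grow as the metric approaches $\mathcal Q_w^{-1}$, and Section 6 concludes.

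**Notation**

We write $\partial_\varepsilon f$ for the $\varepsilon$-subdifferential of $f$ and $\preceq$ for the usual order on self-adjoint operators. The feasible set is $\mathcal F$, and $\mathcal F^0=\{x:w(x)\in\operatorname{int}\mathcal K\}$. Smooth means $C^\infty$.

## 2. Preliminaries on Euclidean Jordan algebras and metrics

We refer to [9] for the following facts. The algebra $\mathbb V$ has unit $e$ and rank $r$, and carries the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Set $L_wx=w\circ x$ and $\mathcal Q_w=2L_w^2-L_{w^2}$.

A spectral decomposition $w=\sum_i\lambda_ie_i$ induces the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{i\le j}\mathbb V_{ij}$, with $\mathbb V_{ii}=\mathbb Re_i$. On $\mathbb V_{ij}$, the operators $L_w$ and $\mathcal Q_w$ multiply by $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$, respectively. The function $-\ln\det w$ is a self-concordant barrier for $\mathcal K$, with gradient $-w^{-1}$ and Hessian $\mathcal Q_w^{-1}$ [9,10].

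A *metric* on $\mathcal K$ is a continuous map $H$ from $\operatorname{int}\mathcal K$ to the self-adjoint positive definite operators on $\mathbb V$. It is *scale invariant* if $H(\sigma w)=\sigma^{-2}H(w)$ for all $\sigma>0$. It is *Hessian* if $H=\nabla^2\Phi$ for some $\Phi\in C^2(\operatorname{int}\mathcal K)$. When $N$ linear inequalities are appended to a problem, we use on $\mathcal K\times\mathbb R^N_+$ the metric

$$H^{[N]}(w,u)=H(w)\oplus\operatorname{Diag}(u)^{-2}.$$

**Example 2.1:** The following metrics are scale invariant.

(i) *Spectral metrics.* Let $\kappa:(0,\infty)^2\to(0,\infty)$ be continuous, symmetric and homogeneous of degree $-2$, with $\kappa(1,1)=1$. Let $H_\kappa(w)$ multiply by $\kappa(\lambda_i,\lambda_j)$ on $\mathbb V_{ij}$. This operator is a continuous function of the commuting pair $(L_w,\mathcal Q_w)$, so it defines a metric. For matrices, these are kernel metrics in the sense of Hiai and Petz [11]. Every $H_\kappa$ reduces to Dikin's metric on the orthant and satisfies $H_\kappa(w)w=w^{-1}$. An instance is

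$$H(w)=(1-\eta)\mathcal Q_w^{-1}+\eta L_w^{-2},\qquad 0<\eta<1,\tag{1}$$

for which $(1-\eta)\mathcal Q_w^{-1}\preceq H(w)\preceq\mathcal Q_w^{-1}$.

(ii) *Weighted metrics.* On $\mathbb R^r_+$, let $H(w)=\operatorname{Diag}(\pi_i(w)/w_i^2)$, where the weights $\pi_i$ are positive, continuous and homogeneous of degree $0$.

**Lemma 2.1:** *If $H$ is scale invariant and Hessian, then $\Phi$ can be chosen so that $\nabla\Phi(w)=-H(w)w$ and $\Phi(\sigma w)=\Phi(w)-\nu\ln\sigma$ for some $\nu>0$.*

**Proof:** The map $\sigma\nabla\Phi(\sigma w)-\nabla\Phi(w)$ has zero derivative in $w$, so it depends only on $\sigma$. Differentiating at $\sigma=1$ shows that $\nabla\Phi(w)+H(w)w$ is constant. We make this constant zero by subtracting a linear function from $\Phi$. Then $\langle\nabla\Phi(w),w\rangle=-\langle H(w)w,w\rangle$ has zero gradient, so it equals a constant $-\nu<0$. Integration along rays completes the proof. □

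The next statement is standard.

**Proposition 2.2:** *Let $\Phi$ be a logarithmically homogeneous self-concordant barrier for $\mathcal K$, and set $|d|_w=\langle\nabla^2\Phi(w)d,d\rangle^{1/2}$. Fix $\bar w\in\mathcal K$ and let $\ell(w)=-\langle\nabla\Phi(w),\bar w\rangle$. Then $|\bar w|_w\le\ell(w)$ for all $w\in\operatorname{int}\mathcal K$, and*

$$\ell(w+d)\le(1+2|d|_w^2)\,\ell(w)-\langle\nabla^2\Phi(w)d,\bar w\rangle\qquad\text{if }|d|_w\le\tfrac12.\tag{2}$$

**Proof:** The first inequality is [12, Corollary 2.3.1]. By [12, Theorem 2.1.1], for $0\le s\le1$ the operator $\nabla^2\Phi(w+sd)$ lies between $(1-s|d|_w)^{2}\nabla^2\Phi(w)$ and $(1-s|d|_w)^{-2}\nabla^2\Phi(w)$. Integration in $s$ gives

$$|\langle\nabla\Phi(w+d)-\nabla\Phi(w)-\nabla^2\Phi(w)d,\bar w\rangle|\le\frac{|d|_w^2}{1-|d|_w}\,|\bar w|_w,$$

and (2) follows. □

## 3. Interior proximal bundle algorithm with a general metric

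All problems below satisfy the following assumptions:

- **(A1)** $f$ is convex and finite on $\mathbb R^n$.
- **(A2)** $\mathbb A$ is injective and $\mathcal F^0\ne\emptyset$.
- **(A3)** The solution set is nonempty and bounded.

### 3.1. Algorithm IPA($H$)

For $x^k\in\mathcal F^0$, put $w_k=w(x^k)$ and $G_k=\mathbb A^\top H(w_k)\mathbb A$. Let $\|d\|_k=\langle G_kd,d\rangle^{1/2}$, with dual norm $\|\cdot\|_k^*$.

**Step 0:** Choose $m\in(0,1]$ and $x^0\in\mathcal F^0$, and let $k=0$.

**Step 1:** Choose $\gamma_k>0$ and a finite convex model $\varphi_k\le f$ such that the point

$$x^{k+1}=\operatorname*{argmin}_x\Big\{\varphi_k(x)+\frac{\gamma_k}2\|x-x^k\|_k^2\Big\}$$

passes the descent test

$$f(x^k)-f(x^{k+1})\ge m\big(f(x^k)-\varphi_k(x^{k+1})\big).\tag{3}$$

**Step 2:** If $x^{k+1}\in\mathcal F^0$, increase $k$ by one and return to Step 1.

The choice $\varphi_k=f$ gives the *exact* algorithm, that is, IPAVM with $H$ in place of $\mathcal Q^{-1}$. Cutting-plane models give the serious steps of IPBAVM, however the bundle is managed. We write

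$$t_k=1/\gamma_k,\qquad \Delta_k=w_{k+1}-w_k,\qquad\rho_k=\|x^{k+1}-x^k\|_k,$$

$$g^k=\gamma_kG_k(x^k-x^{k+1}),\qquad\varepsilon_k=f(x^k)-\varphi_k(x^{k+1})-\gamma_k\rho_k^2 .$$

**Definition 3.1:** A metric $H$ on $\mathcal K$ is *globally convergent* if the following holds for every $N\ge0$, every problem over $\mathcal K\times\mathbb R^N_+$ satisfying (A1)–(A3), and every $x^0\in\mathcal F^0$. For all sufficiently large $\gamma$, the exact algorithm IPA($H^{[N]}$) with $\gamma_k\equiv\gamma$ stays in $\mathcal F^0$ and satisfies $f(x^k)\to f_*$.

### 3.2. Strict feasibility and convergence for Hessian metrics

Two regularity assumptions will be used for sufficiency only:

- **(H1)** $H(w)\succeq c\,\mathcal Q_w^{-1}$ for some $c>0$ and all $w$.
- **(H2)** $H$ is $C^1$, and $|\langle DH(w)[d]\,d,d\rangle|\le\Lambda\langle H(w)d,d\rangle^{3/2}$ for some $\Lambda$ and all $w,d$.

Both hold for $\mathcal Q_w^{-1}$. Like scale invariance and the Hessian property, they pass from $H$ to $H^{[N]}$. Part (iii) of the next lemma adapts [2, Proposition 3.1].

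**Lemma 3.1:** *For any metric $H$ the following hold:*

(i) *$\varepsilon_k\ge0$, $g^k\in\partial_{\varepsilon_k}f(x^k)$ and $m(\varepsilon_k+\gamma_k\rho_k^2)\le f(x^k)-f(x^{k+1})$.*

(ii) *If $p\in\partial f(x^k)$, then $\rho_k\le t_k\|p\|_k^*/m$ and $\varepsilon_k\le t_k(\|p\|_k^*/m)^2$.*

(iii) *Under (H1), for each $x^0$ and $m$ there is $\bar\gamma$ such that all iterates lie in $\mathcal F^0$ whenever $\gamma_k\ge\bar\gamma$ for all $k$.*

**Proof:** (i) Since $g^k\in\partial\varphi_k(x^{k+1})$, every $y$ satisfies

$$f(y)\ge\varphi_k(x^{k+1})+\langle g^k,y-x^{k+1}\rangle=f(x^k)-\varepsilon_k+\langle g^k,y-x^k\rangle .$$

Taking $y=x^k$ gives $\varepsilon_k\ge0$. The last claim is (3).

(ii) Combine (i) with $f(x^k)-f(x^{k+1})\le\|p\|_k^*\rho_k$.

(iii) By (A3), the set $\{x\in\mathcal F:f(x)\le f(x^0)\}$ is compact. On it the subgradients of $f$ are bounded, and $G_k\succeq c\,\lambda_{\max}(w_k)^{-2}\mathbb A^\top\mathbb A$. Hence $\|p\|_k^*$ is uniformly bounded there, and (ii) gives $\rho_k<\sqrt c$ when $\bar\gamma$ is large. Then $\|\mathcal Q_{w_k}^{-1/2}w_{k+1}-e\|<1$, so $w_{k+1}\in\operatorname{int}\mathcal K$. The claim follows by induction, using (i). □

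**Theorem 3.2:** *Let $H$ be a scale-invariant Hessian metric satisfying (H1) and (H2). Let $\{x^k\}\subset\mathcal F^0$ be generated by IPA($H$) with $\inf_k\gamma_k>0$ and $\sum_kt_k=\infty$. Then $f(x^k)\to f_*$.*

**Proof:** Take $\Phi$ as in Lemma 2.1. By (H1), $\Phi+c\ln\det$ is convex and so has an affine minorant. Thus $\Phi\to+\infty$ at the boundary of $\mathcal K$. Multiplying $H$ by a large constant only rescales $\gamma_k$, so by (H2) we may assume that $\Phi$ is a self-concordant barrier.

By Lemma 3.1(i), $\{f(x^k)\}$ is nonincreasing and the series $\sum\rho_k^2$ and $\sum t_k\varepsilon_k$ converge. After discarding finitely many terms, $\rho_k\le1/2$.

Suppose that $\lim f(x^k)>f_*$. Then there are $\bar x\in\mathcal F^0$ and $\alpha>0$ with $f(\bar x)\le f(x^k)-\alpha$ for all $k$. With $\bar w=w(\bar x)$,

$$-\langle H(w_k)\Delta_k,\bar w\rangle=t_k\langle g^k,\bar x-x^k\rangle+\langle\nabla\Phi(w_k),\Delta_k\rangle\le t_k(\varepsilon_k-\alpha)+\Phi(w_{k+1})-\Phi(w_k).$$

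Set $D_k=\ell(w_k)-\Phi(w_k)+\Phi(\bar w/2)$. Convexity gives $\Phi(\bar w/2)\ge\Phi(w_k)-\ell(w_k)/2+\nu$, so $D_k\ge\ell(w_k)/2\ge0$. Therefore (2) yields

$$D_{k+1}\le(1+4\rho_k^2)D_k+t_k\varepsilon_k-\alpha t_k .$$

Divide by the bounded products $\prod_{j\le k}(1+4\rho_j^2)$ and sum. We obtain $\sum t_k<\infty$, a contradiction. □

## 4. Failure of scale-invariant non-Hessian metrics

We now state the main result. It needs neither (H1) nor (H2).

**Theorem 4.1:** *Let $H$ be a scale-invariant metric on $\mathcal K$ that is not Hessian. There are an integer $N$ and a coercive convex function $f:\mathbb V\times\mathbb R^2\to\mathbb R$ such that the problem*

$$\min f(w,u,z)\quad\text{s.t.}\quad(w,u,\underbrace{z,\dots,z}_{N})\in\mathcal K\times\mathbb R^{N+1}_+\tag{4}$$

*satisfies (A1)–(A3) and $f(0)>f_*$, and has the following property. For every $m\in(0,1]$ and $\beta>0$ there is a nonempty open set $U\subset\mathcal F^0$, contained in the unit ball, such that:*

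(i) *Every sequence generated by IPA($H^{[N+1]}$) with $x^0\in U$ and $\gamma_k\ge\beta\|x^k\|$ stays in $U$ and satisfies $f(x^k)>f(0)$ for all $k$.*

(ii) *If moreover $\sum_kt_k=\infty$, then $x^k\to0$.*

Throughout the proof we write $\mathcal C=\mathcal K\times\mathbb R_+$, $\hat H=H^{[1]}$, $v=(w,u)$ and $x=(v,z)$. For problem (4), the operator $G_k$ at $x^k=(v,z)$ is $\hat H(v)\oplus Nz^{-2}$.

The plan is as follows. For a periodic curve $\xi$, the spiral $v(t)=\xi(\ln t)/t$ solves $\hat H(v)\dot v=-S_0(\ln t)$, where $S_0=\hat H(\xi)(\xi-\xi')$. We first choose $\xi$ so that $S_0$ always makes an obtuse angle with one fixed feasible direction. We then build a convex function that steers the iterates along this spiral, using $z\approx t^{-1/2}$ as a clock.

### 4.1. A periodic curve

**Lemma 4.2:** *There are a unit vector $\bar v\in\mathcal C$, a number $\delta>0$ and a smooth periodic curve $\xi:\mathbb R\to\operatorname{int}\mathcal C$ such that*

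$$S_0(\tau):=\hat H(\xi(\tau))\big(\xi(\tau)-\xi'(\tau)\big)\quad\text{satisfies}\quad\langle S_0(\tau),\bar v\rangle\le-3\delta\quad\text{for all }\tau .$$

**Proof:** Suppose that $\int_0^1H(\chi)\chi'\,d\theta=0$ for every smooth $1$-periodic curve $\chi$ in $\operatorname{int}\mathcal K$. The same then holds for closed polygons, which can be parametrized smoothly by stopping at the corners. Hence $H$ is the derivative of a $C^1$ map. Since $H$ is self-adjoint and $\operatorname{int}\mathcal K$ is convex, this map is a gradient, contrary to the hypothesis.

So the integral is nonzero for some $\chi$. As $\mathcal K$ spans $\mathbb V$, after reversing $\chi$ if necessary we find $\bar w\in\mathcal K$ such that

$$a(\theta)=\langle H(\chi(\theta))\chi'(\theta),\bar w\rangle$$

has mean value $2$. Approximate $a-2$ uniformly within $1$ by a trigonometric polynomial of mean zero, integrate it, and add a large constant. This gives a smooth $1$-periodic function $y>0$ with $y'-a\le-1$.

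For $\omega>0$, let $\xi(\tau)=(\chi(\omega\tau),1/y(\omega\tau))$. With all functions evaluated at $\omega\tau$,

$$\langle S_0(\tau),(\bar w,1)\rangle=\langle H(\chi)\chi,\bar w\rangle+y+\omega(y'-a)\le\max_\theta\big(\langle H(\chi)\chi,\bar w\rangle+y\big)-\omega .$$

It suffices to take $\omega$ large and to normalize $(\bar w,1)$. □

Fix a smooth periodic function $S$ with $\|S-S_0\|\le\delta/4$, and set $M=\max\|S\|+\delta+1$. By mollifying $\tau\mapsto\hat H(\xi(\tau))$ and using uniform continuity, we obtain a smooth periodic family $P(\tau)$ of self-adjoint positive definite operators and a number $d_0\in(0,1]$ such that

$$\xi(\tau)+d\in\operatorname{int}\mathcal C,\qquad\big\|P(\tau)\hat H(\xi(\tau)+d)^{-1}-I\big\|\le\frac{\delta}{8M}\qquad\text{whenever }\|d\|\le d_0 .\tag{5}$$

In Sections 4.2 and 4.3, the constants $C$ and those implicit in $O(\cdot)$ depend only on the objects fixed so far. In particular, they do not depend on $N$, $m$ or $\beta$.

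### 4.2. The objective function

For $\sigma>0$, let $\tau_\sigma=-2\ln\sigma$ and define

$$\Psi(v,\sigma)=\big\langle S(\tau_\sigma),v-\sigma^2\xi(\tau_\sigma)\big\rangle+\delta\big\|v-\sigma^2\xi(\tau_\sigma)\big\| .$$

This function is convex and $(M-1)$-Lipschitz in $v$. To obtain joint convexity we use a sup-convolution, a standard regularization device (see [13]):

$$F(v,z)=\sup_{\sigma>0}\Big\{\Psi(v,\sigma)+\frac N4(2\sigma z-\sigma^2)\Big\},\qquad f(x)=\max\{F(x),\|x\|-1\}.$$

Put $R=4(\max\|\xi\|+1)$.

**Lemma 4.3:** *For all large $N$ the following hold:*

(i) *The function $f$ is finite, convex and coercive, and equals $F$ near $0$. Moreover, $f(0)=0>f_*$.*

(ii) *If $z>0$ and $\|v\|\le Rz^2$, then*

$$0\le F(v,z)-\Psi(v,z)-\frac N4z^2\le\frac{Cz^2}N .\tag{6}$$

**Proof:** (i) The function $F$ is a supremum of convex functions, and $|\Psi(v,\sigma)|\le C(\|v\|+\sigma^2)$. For $N>4C$ it is therefore finite, and letting $\sigma\downarrow0$ shows that $F(0)=0$. By continuity, $f=F$ near $0$.

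For $s>0$, Lemma 4.2 gives

$$\Psi(s\bar v,\sigma)\le\Psi(0,\sigma)+s\big(\langle S(\tau_\sigma),\bar v\rangle+\delta\big)\le\Psi(0,\sigma)-s\delta .$$

Thus $F(s\bar v,0)\le-s\delta$, and the feasible point $(s\bar v,0)$ has a negative objective value for small $s$.

(ii) We claim that

$$|\Psi(v,\sigma)-\Psi(v,z)|\le C\big(z|\sigma-z|+|\sigma-z|^2\big)\qquad\text{for all }\sigma>0 .$$

The function $\Psi(v,\cdot)$ is locally Lipschitz, and its derivative is bounded almost everywhere by $C(\|v\|/\sigma+\sigma)$. This proves the claim for $\sigma\ge z/2$. For $\sigma<z/2$, both values of $\Psi$ are $O(z^2)$, and $z^2\le2z|\sigma-z|$.

The middle expression in (6) equals

$$\sup_{\sigma>0}\Big\{\Psi(v,\sigma)-\Psi(v,z)-\frac N4(\sigma-z)^2\Big\}.$$

The choice $\sigma=z$ shows that it is nonnegative. For $N\ge8C$, the claim bounds it by $\sup_{s\ge0}\{Czs-Ns^2/8\}=2C^2z^2/N$. □

To a point $x=(v,z)$ with $z>0$ we attach the coordinates

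$$\tau=-2\ln z,\qquad d=v/z^2-\xi(\tau).$$

**Lemma 4.4:** *For all large $N$ there is $z_N>0$ with the following property. If $0<z<z_N$, $\|d\|\le d_0$, and $(g_v,g_z)\in\partial_\varepsilon f(v,z)$ with $\varepsilon\le z^2/N$, then*

$$\|g_v\|\le M,\qquad\langle g_v-S(\tau),d\rangle\ge\delta\|d\|-\frac CN,\qquad g_z=\frac{Nz}2(1+\vartheta)\ \text{ with }\ |\vartheta|\le\frac C{\sqrt N}.\tag{7}$$

**Proof:** We apply the $\varepsilon$-subgradient inequality at three kinds of test points. For $N\ge4$, estimate (6) holds at each of them. For $z_N$ small, they lie in the region where $f=F$.

At $(v+z^2a,z)$ with $\|a\|=1$, we get $z^2\langle g_v,a\rangle\le(M-1)z^2+Cz^2/N$. This proves the first estimate for large $N$.

At $(z^2\xi(\tau),z)$, where $\Psi$ vanishes, we get

$$z^2\langle g_v,d\rangle\ge\Psi(v,z)-Cz^2/N=z^2\big(\langle S(\tau),d\rangle+\delta\|d\|-C/N\big),$$

which is the second estimate.

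At $(v,z\pm z/\sqrt N)$, the values of $\Psi$ are $O(z^2)$, so

$$\pm\frac{z}{\sqrt N}\,g_z\le\pm\frac{\sqrt N}2z^2+Cz^2 .$$

Hence $|g_z-Nz/2|\le C\sqrt N\,z$. □

### 4.3. An invariant set

**Proof of Theorem 4.1:** Assumptions (A1)–(A3) and the inequality $f(0)>f_*$ follow from the form of (4) and Lemma 4.3(i). Define

$$E(x)=\langle P(\tau)d,d\rangle,\qquad U=\{(v,z):0<z<z_0,\ E(v,z)<E_0\}.$$

We shall fix $E_0$, then $N$, and finally $z_0$. Only $z_0$ will depend on $m$ and $\beta$. From the outset we require:

- $E_0$ is so small that $E<E_0$ implies $\|d\|\le d_0$;
- $N>4M$ is so large that Lemmas 4.3 and 4.4 apply, with $|\vartheta|\le1/2$;
- $z_0\le\min\{z_N,\beta/2\}$ is so small that $U$ lies in the unit ball.

Then $U$ is a nonempty open subset of $\mathcal F^0$. By (6), $f\ge(N/4-M)z^2>0$ on $U$.

Let $x^k=(v,z)\in U$ and $x^{k+1}=(v_+,z_+)$, and put $h=t_kz^2$. Since $\gamma_k\ge\beta z$, we have $h\le z_0/\beta\le1/2$.

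*The step.* Lemma 4.4, applied to $p\in\partial f(x^k)$, and scale invariance give

$$(\|p\|_k^*)^2=z^4\langle\hat H(\xi+d)^{-1}p_v,p_v\rangle+z^2p_z^2/N\le CNz^4 .$$

By Lemma 3.1(ii), $\varepsilon_k\le CNz^2h/m^2$. This is at most $z^2/N$ provided that $z_0\le\beta m^2/(CN^2)$, which we also require. Thus (7) holds for $g^k=(g_v,g_z)$. The identity $x^{k+1}=x^k-t_kG_k^{-1}g^k$ becomes

$$z_+=z\Big(1-\frac h2(1+\vartheta)\Big),\qquad v_+=z^2\big(\xi+d-h\hat H(\xi+d)^{-1}g_v\big),$$

where $\xi=\xi(\tau)$. In particular,

$$0<z_+\le z(1-h/4).\tag{8}$$

*The change in $E$.* Both $z^2/z_+^2-1$ and $\tau_+-\tau$ equal $h(1+\vartheta)+O(h^2)$. Hence $d_+=v_+/z_+^2-\xi(\tau_+)$ satisfies

$$d_+=d+hB+h\,O\big(\|d\|+N^{-1/2}+h\big),$$

where

$$B=\xi-\xi'-\hat H(\xi+d)^{-1}g_v=\hat H(\xi)^{-1}S_0-\hat H(\xi+d)^{-1}g_v .$$

Since $B=O(1)$ and $P(\tau_+)=P(\tau)+O(h)$, it follows that

$$E(x^{k+1})=E(x^k)+2h\langle P(\tau)B,d\rangle+h\,O\big(\|d\|^2+N^{-1/2}+h\big).$$

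Both $S_0$ and $g_v$ have norm at most $M$. By (5) and the choice of $S$,

$$\|P(\tau)B-(S(\tau)-g_v)\|\le\frac\delta8+\frac\delta8+\frac\delta4=\frac\delta2 .$$

The second estimate in (7) now gives $\langle P(\tau)B,d\rangle\le-\frac\delta2\|d\|+C/N$. Consequently,

$$E(x^{k+1})\le E(x^k)+h\big(-\delta\|d\|+C_1\|d\|^2+C_1N^{-1/2}+C_1h\big),\tag{9}$$

with $C_1$ independent of $E_0$, $N$, $z_0$, $m$ and $\beta$.

*Choice of the constants.* Take $E_0$ so small that $E<E_0$ also implies $C_1\|d\|^2+E\le\delta\|d\|$. This is possible because $E$ is comparable to $\|d\|^2$. Next take $N$ so large that $C_1N^{-1/2}\le E_0/2$, which fixes problem (4). Finally, take $z_0$ so small that $C_1z_0/\beta\le E_0/2$. Then (9) yields

$$E(x^{k+1})\le(1-h)E(x^k)+hE_0<E_0 .$$

Together with (8), this shows that $x^{k+1}\in U$, and (i) follows by induction.

For (ii), the last coordinate $z^{(k)}$ of $x^k$ is decreasing, and (8) gives $\sum_kt_k(z^{(k)})^3<\infty$. If $\sum t_k=\infty$, then $z^{(k)}\to0$. As $\|v\|\le Rz^2$ on $U$, we conclude that $x^k\to0$. □

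**Remark 1:** Theorem 4.1 covers all parameters $\gamma_k\ge\beta$. For a suitable $\beta$, it also covers the rule $\gamma_k>\bar\gamma_k$ of [2, Equation (8)] computed with exact subgradients. Indeed, $\bar\gamma_k$ is at least a constant times $\lambda_{\max}(w_k)\|p\|$ with $p\in\partial f(x^k)$, and $\|p\|$ is bounded away from zero on $\{x:\|x\|\le1,\ f(x)\ge f(0)\}$.

**Remark 2:** In case (ii), the dual estimates

$$s^k=-\gamma_kH^{[N+1]}(w_k)\Delta_k=(g_v,g_z/N,\dots,g_z/N)$$

are bounded, and $\langle w_k,s^k\rangle\to0$. Each cluster point $\tilde s$ satisfies $\mathbb A^\top\tilde s\in\partial f(0)$. Thus dual feasibility is the only optimality condition that fails, and a stopping test based on complementarity alone accepts a nonoptimal point.

### 4.4. Characterization and particular cases

**Theorem 4.5:** *Every scale-invariant globally convergent metric is Hessian. A scale-invariant metric satisfying (H1) and (H2) is globally convergent if and only if it is Hessian.*

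**Proof:** If $H$ is not Hessian, Theorem 4.1 with $m=\beta=1$ provides a problem and a starting point for which every constant $\gamma\ge1$ fails. The converse follows from Lemma 3.1(iii) and Theorem 3.2, applied to $H^{[N]}$. □

For the metrics of Example 2.1, continuity is the only regularity needed.

**Corollary 4.6:**

(i) *Let $H$ be a scale-invariant metric with $H(w)w=w^{-1}$, for instance a spectral metric. Then $H$ is globally convergent if and only if $H(w)=\mathcal Q_w^{-1}$ for all $w$.*

(ii) *If $\kappa(\lambda,\mu)\not\equiv1/(\lambda\mu)$, then the failure described in Theorem 4.1 occurs for $H_\kappa$ on a second-order cone program with five variables, and on a semidefinite program with five variables.*

(iii) *A weighted metric on $\mathbb R^r_+$ is globally convergent if and only if its weights are constant.*

**Proof:** (i) If $H$ is globally convergent, then it is Hessian, and Lemma 2.1 gives $\nabla\Phi(w)=-w^{-1}$. Differentiation yields $H(w)=\mathcal Q_w^{-1}$. The converse follows from Theorem 4.5.

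(ii) Let $\mathbb V$ be the algebra of symmetric $2\times2$ matrices, whose cone is isomorphic to the three-dimensional second-order cone. On this algebra $H_\kappa\ne\mathcal Q^{-1}$, so $H_\kappa$ is not Hessian by the argument in (i). Problem (4) then has five variables. Its constraint can also be written as one block-diagonal matrix inequality of order $N+3$. The metric $H_\kappa$ on matrices of that order restricts to $H_\kappa^{[N+1]}$ on these block-diagonal matrices, so the iterates are unchanged.

(iii) If $\nabla^2\Phi$ is diagonal, then $\partial_i\Phi$ depends only on $w_i$, and so does $\pi_i$. Being homogeneous of degree $0$, the weight $\pi_i$ is constant. Conversely, constant weights give the Hessian of $-\sum_i\pi_i\ln w_i$, which satisfies (H1) and (H2). □

In particular, the metric (1) fails on some second-order cone program for every $\eta\in(0,1)$.

**Remark 3:** The additional inequalities cannot be omitted from Definition 3.1. On $\mathbb R^2_+$, let $H(w)=\pi(w)\mathcal Q_w^{-1}$, where $\pi$ is a nonconstant weight with values in $[1,2]$. This metric is not Hessian. On problems over $\mathbb R^2_+$ alone, however, it merely replaces $\gamma_k$ by $\pi(w_k)\gamma_k$ in IPA($\mathcal Q^{-1}$), and Theorem 3.2 gives convergence.

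## 5. Tolerance in fixed rank

We finally consider metrics, not necessarily scale invariant, such that

$$(1-\eta)\mathcal Q_w^{-1}\preceq H(w)\preceq(1+\eta)\mathcal Q_w^{-1}\quad\text{for all }w,\qquad0<\eta<1 .\tag{10}$$

**Theorem 5.1:**

(i) *Let $\mathbb V$ have rank $r$, and let $H$ satisfy (10) with $r\eta^2(1+\eta)<1-\eta$. Let $\{x^k\}\subset\mathcal F^0$ be generated by the exact algorithm IPA($H$) with $\inf_k\gamma_k>0$ and $\sum_kt_k=\infty$, and suppose that $x^k\to\hat x$. If $w(\hat x)=0$, or if $\mathcal K=\mathbb R^r_+$, then $\hat x$ is optimal.*

(ii) *If $r\eta^2>1$, then there are a scale-invariant metric on $\mathbb R^r_+$ satisfying (10), a problem and a starting point such that the exact algorithm converges to a nonoptimal point for every constant $\gamma\ge1$.*

**Proof:** (i) We use Proposition 2.2 with $\Phi=-\ln\det$, for which $|w|_w^2=r$. In both cases of the statement, $\limsup_k|w_k-w(\hat x)|_{w_k}^2\le r$. Choose $\Theta>0$ with

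$$(1+\eta)r<\Theta^2<(1-\eta)/\eta^2 .$$

Put $\mu_k=|\Delta_k|_{w_k}\le\rho_k/\sqrt{1-\eta}$. By Lemma 3.1(i), $\sum\mu_k^2<\infty$. After discarding finitely many terms, $\mu_k\le1/2$ and $\|x^k-\hat x\|_k\le\Theta$.

We first bound the sum of the step lengths. Let $q_k=f(x^k)-f(\hat x)\ge0$ and $T_k=1+\sum_{j<k}t_j$. Since $g^k\in\partial f(x^{k+1})$,

$$q_k-q_{k+1}\ge\gamma_k\rho_k^2,\qquad q_{k+1}\le\langle g^k,x^{k+1}-\hat x\rangle\le\langle g^k,x^k-\hat x\rangle\le\Theta\gamma_k\rho_k .$$

By the arithmetic-geometric mean inequality,

$$T_{k+1}q_{k+1}-T_kq_k\le\Theta\rho_k-\frac{T_k\rho_k^2}{t_k}\le-\Theta\rho_k+\Theta^2\frac{t_k}{T_k}.$$

Moreover, $\sum_{j<k}t_j/T_j\le\ln T_k+\sup_jt_j$. Summation therefore gives

$$\sum_{j<k}\rho_j\le\Theta\ln T_k+O(1).\tag{11}$$

Suppose now that $\alpha=f(\hat x)-f_*>0$. Let $\bar x$ be a solution and $\bar w=w(\bar x)$. Then

$$-\langle H(w_k)\Delta_k,\bar w\rangle=t_k\langle g^k,\bar x-x^{k+1}\rangle-\langle H(w_k)\Delta_k,w_k\rangle-\rho_k^2\le-\alpha t_k+2\sqrt r\,\mu_k .$$

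By (10) and Proposition 2.2,

$$|\langle(H(w_k)-\mathcal Q_{w_k}^{-1})\Delta_k,\bar w\rangle|\le\eta\mu_k\ell(w_k).$$

Insert both estimates in (2), and set $D_k=\ell(w_k)+2\sqrt r/\eta>0$. We obtain

$$D_{k+1}\le(1+\eta\mu_k+2\mu_k^2)D_k-\alpha t_k .$$

Hence $\sum_kt_k/\Pi_{k+1}<\infty$, where $\Pi_k=\prod_{j<k}(1+\eta\mu_j+2\mu_j^2)$. Since $\eta\Theta<\sqrt{1-\eta}$, estimate (11) gives $\Pi_k=O(T_k)$. So $\sum_kt_k/T_{k+1}<\infty$. By the Abel–Dini theorem, this contradicts $\sum t_k=\infty$.

(ii) Let $J$ be a reflection with $Je=(\sqrt r,0,\dots,0)$, where $e=(1,\dots,1)$. Define $w(x)=x$ and

$$H(w)=\operatorname{Diag}(w)^{-1}(I-\eta J)\operatorname{Diag}(w)^{-1},\qquad f(x)=\max\{\langle(I-\eta J)e,x\rangle,\ \|x\|-1\}.$$

Then (10) holds. The function $f$ is linear near $0$, with first coefficient $1-\eta\sqrt r<0$, so $0$ is not optimal. If $x^0=a_0e$ with $a_0>0$ small, then $x^k=a_ke$ with $a_{k+1}=a_k-a_k^2/\gamma$. Thus $x^k\to0$. □

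On $\mathbb R^r_+$, the critical error for convergent sequences is therefore $r^{-1/2}+O(r^{-1})$. Applying part (i) to $H^{[N+1]}$ also shows that, if the metric in Theorem 4.1 satisfies (10), then necessarily

$$r+N+1\ge\frac{1-\eta}{(1+\eta)\eta^2}.$$

So the integer $N$ in that theorem cannot be chosen independently of the metric.

## 6. Concluding remarks

We have shown that a continuous scale-invariant metric must be a Hessian if the interior proximal algorithm is to solve all nonsmooth convex programs with additional linear inequalities. Under (H1) and (H2), this condition is also sufficient. Among scale-invariant spectral extensions of Dikin's metric, the inverse quadratic representation used in [1,2] is thus the only globally convergent choice. Both the counterexample and the convergence theorem apply to the serious steps of the bundle version as well.

Two questions remain open. We have not determined the least $N$ in Theorem 4.1 for a given metric; for the family (1) we know only the lower bound of order $\eta^{-2}$. Also, our objective is nonsmooth and oscillates at infinitely many scales, so the class of convergent metrics may be larger for differentiable or semialgebraic objectives.
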